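# A remark on the characterization of greedy bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konyagin and Temlyakov showed that the greedy bases of a Banach space are exactly the unconditional democratic ones. We give a short self-contained proof in their setting of normalized Schauder bases, over the real or the complex field. Sufficiency comes from one scalar inequality summed over two sets of indices. Necessity comes from one test element, a sum of two terms, each of which serves in turn as the approximant. No multiplier theorem, convexity lemma, intermediate property of bases or perturbation argument is invoked.

## 1. Introduction

Let $X$ be a real or complex Banach space and let $\Psi=\{\psi_k\}_{k=1}^\infty$ be a Schauder basis of $X$ with $\|\psi_k\|=1$. We write $c_k(f)$ for the coefficients of $f\in X$. For a finite set of indices $\Lambda$, with indicator function $\chi_\Lambda$, put
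$$
S_\Lambda(f):=\sum_{k\in\Lambda}c_k(f)\psi_k,\qquad \psi_\Lambda:=\sum_{k\in\Lambda}\psi_k .
$$
A set $Q$ of $m\ge1$ indices is a *greedy set* of $f$ if $|c_k(f)|\ge|c_j(f)|$ whenever $k\in Q$ and $j\notin Q$. Such sets exist because $c_k(f)\to0$. The greedy algorithm approximates $f$ by $S_Q(f)$, and its error is measured against
$$
\sigma_m(f):=\inf\Big\{\Big\|f-\sum_{k\in P}b_k\psi_k\Big\| \;:\; \#P=m,\ b_k \text{ scalars}\Big\}.
$$

**Definition 1.** The basis $\Psi$ is *greedy* with constant $G\ge 1$ if, for all $f$ and $m$, at least one greedy set $Q$ of $f$ with $\#Q=m$ satisfies
$$
\|f-S_Q(f)\|\le G\sigma_m(f). \tag{1.1}
$$

**Definition 2.** The basis $\Psi$ is *unconditional* if each sequence of signs $\theta_k=\pm1$ defines a bounded operator $M_\theta f:=\sum_k\theta_kc_k(f)\psi_k$ on $X$. In this case we put $K:=\sup_\theta\|M_\theta\|$.

**Remark.** It is classical that $K<\infty$, and this is often taken as the definition. We recall the reason. Norms may be computed on finite sums, so the sets $\{\theta:\|M_\theta\|\le n\}$ are closed in the compact group $\{\pm1\}^{\mathbb N}$. By Baire's theorem one of them has an interior point. Finitely many translates of that set cover the group, and $M_{\theta\eta}=M_\theta M_\eta$.

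**Definition 3.** The basis $\Psi$ is *democratic* with constant $D$ if $\|\psi_P\|\le D\|\psi_Q\|$ whenever $\#P=\#Q<\infty$.

These three notions are connected by the main result of Konyagin and Temlyakov [KT].

**Theorem A.** *For $\Psi$ to be greedy it is necessary and sufficient that it be both unconditional and democratic.*

The proof of sufficiency in [KT] adapts Temlyakov's argument for the Haar system [T]. It cuts the greedy error into three projections and applies the bounded multiplier theorem for unconditional bases [LT, p. 19] twice. The proof of necessity uses separate test elements for the two properties, an auxiliary set of indices and a passage to the limit.

Several shorter or sharper versions are known. Dilworth, Kutzarova, Odell, Schlumprecht and Zsák [DKOSZ, (1)] note that merging some of the steps gives, for real spaces, a greedy constant at most $K+K^2D$. Following Albiac and Wojtaszczyk [AW], they also prove briefly a variant in which democracy is replaced by the stronger Property (A).

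For sufficiency, the closest argument known to us is that of Berná, Blasco and Garrigós [BBG, Theorem 1.5], written for general bases. It cuts the error into two projections. It then uses a convex hull lemma, an integral formula for truncations, and a comparison of democracy with its signed version. For necessity, the closest is that of Berná and Blasco [BB]. They use either two test elements (Proposition 3.1) or one element and an intermediate property (Theorem 3.6), with a perturbation and a limit in both cases.

We prove Theorem A in the following form.

**Theorem 1.** *Let $\Psi$ be a normalized Schauder basis of a Banach space $X$.*

(i) *Suppose that $\Psi$ is unconditional and democratic. Put $L:=K$ for real $X$ and $L:=2K$ for complex $X$. Then (1.1) holds for all $f$, all $m$ and every greedy set of $f$ of cardinality $m$, with $G=L+L^2D$.*

(ii) *Suppose that $\Psi$ is greedy with constant $G$. Then it is unconditional with $K\le 2G$, and democratic with constant $3G$.*

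Part (ii) assumes (1.1) for one choice of greedy sets, while part (i) gives it for all choices. Hence the theorem covers the formulation by decreasing rearrangements in [KT], and also shows that greediness does not depend on how ties are broken [KT, Proposition 1].

The simplification consists of two points. In (i), the scalar inequality (2.2) replaces both the decomposition of the error and the lemmas used to estimate its pieces. In (ii), both properties are read off from the single inequality (2.5), without an auxiliary set or a perturbation.

We have not met this arrangement in the literature, but its ingredients are not new. The comparison of $P\setminus Q$ with $Q\setminus P$ comes from [T] and [KT]. The choice of signs in (2.1) is the one made in the usual proof of the multiplier theorem. Truncation of coefficients at a threshold is used in [DKK] and [BBG], and the element $x+N\psi_\Lambda$ is used in [BB] to obtain unconditionality. The gain is thus in the number of steps and auxiliary results.

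Section 2 contains the whole proof. Section 3, which the proof does not need, discusses the constants.

## 2. Proof of Theorem 1

We start with (i). For $x\in X$ and a functional $F$ with $\|F\|\le1$ we have
$$
\sum_k|c_k(x)F(\psi_k)|\le L\|x\|. \tag{2.1}
$$
Indeed, in the real case the sum equals $F(M_\theta x)$, where $\theta_k$ is the sign of $c_k(x)F(\psi_k)$. In the complex case, choose signs in this way for the real parts and for the imaginary parts, and add the two estimates.

Let $Q$ be a greedy set of $f$ with $\#Q=m$. Take any set $P$ of $m$ indices and any scalars $b_k$, and put
$$
r:=f-S_Q(f),\qquad g:=f-\sum_{k\in P}b_k\psi_k,\qquad t:=\min_{k\in Q}|c_k(f)|.
$$
Then for every $k$
$$
|c_k(r)|+t\chi_Q(k)\;=\;\min\{|c_k(f)|,\,t\}\;\le\;|c_k(g)|+t\chi_P(k). \tag{2.2}
$$
The equality holds because $Q$ is greedy. The inequality holds because $c_k(g)=c_k(f)$ for $k\notin P$.

Multiply (2.2) by $|F(\psi_k)|$ and sum, first over $k\notin Q$ and then over $k\in Q\setminus P$. By (2.1),
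$$
|F(r)|\le L\|g\|+t\sum_{k\in P\setminus Q}|F(\psi_k)|\le L\|g\|+Lt\|\psi_{P\setminus Q}\|, \tag{2.3}
$$
$$
t\,|F(\psi_{Q\setminus P})|\le L\|g\|. \tag{2.4}
$$
Take the supremum over $F$ in each line. Since $\#(P\setminus Q)=\#(Q\setminus P)$, democracy gives
$$
\|r\|\le L\|g\|+LD\,t\|\psi_{Q\setminus P}\|\le(L+L^2D)\|g\|.
$$
As $P$ and the $b_k$ were arbitrary, (i) follows.

We turn to (ii). Let $x\in X$, $\#\Lambda=m$ and $N>0$. If $\Lambda$ is the only greedy set of $x+N\psi_\Lambda$ of cardinality $m$, then (1.1) for this element reads
$$
\|x-S_\Lambda(x)\|\le G\,\sigma_m(x+N\psi_\Lambda). \tag{2.5}
$$
We use each of the two summands as the $m$-term approximant.

*The approximant $N\psi_\Lambda$.* For any $x$, inequality (2.5) applies with $N>2\max_k|c_k(x)|$ and gives
$$
\|x-S_\Lambda(x)\|\le G\|x\|. \tag{2.6}
$$
This also holds for $\Lambda=\emptyset$. If $x$ is a finite sum, then $M_\theta x$ is the difference of two elements of the form $x-S_\Lambda(x)$, so $\|M_\theta x\|\le2G\|x\|$. By density $M_\theta$ extends to $X$ with the same bound.

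*The approximant $x$.* Let $\#P=\#Q=m$. Inequality (2.5) applies with $x=\psi_P$, $\Lambda=Q$, $N=2$ and gives $\|\psi_{P\setminus Q}\|\le2G\|\psi_Q\|$. Together with (2.6), this yields
$$
\|\psi_P\|\le\|\psi_{P\setminus Q}\|+\|\psi_Q-S_{Q\setminus P}(\psi_Q)\|\le3G\|\psi_Q\|.
$$
Theorem 1 is proved. $\square$

## 3. Constants and an example

### 3.1. The factor 3 in part (ii) can be removed

If a limit is allowed, (2.5) also gives the known democracy constant $G$. The computation is essentially that of [BB, Proposition 3.1]. Let $\#P=\#Q$ and $P\ne Q$. Take $x=\psi_P$, $\Lambda=Q\setminus P$, $N>1$, and use the approximant $\psi_{P\setminus Q}$. Then
$$
\|\psi_P\|\le G\|\psi_{P\cap Q}+N\psi_{Q\setminus P}\|,
$$
and the right-hand side tends to $G\|\psi_Q\|$ as $N\to1$.

### 3.2. The same proof gives a bound linear in $K$

Bounds of order $KD$ for the greedy constant are stated in [AAB, (1.2)] and [AAT, Section 3]. To reach this order we only have to change the last step of (2.3).

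**Proposition 3.1.** *Under the assumptions of Theorem 1 (i), one can take $G=K(1+3D)$ for real $X$ and $G=2K(1+6D)$ for complex $X$.*

*Proof.* Let $X$ be real, and put $A:=P\setminus Q$, $B:=Q\setminus P$. Changing the sign of $F$ if necessary, we may assume that $F(\psi_k)\ge0$ for infinitely many $k$. Enlarge $A^+:=\{k\in A:F(\psi_k)\ge0\}$ by such indices to a set $E$ with $\#E=\#A$. Then
$$
\sum_{k\in A}|F(\psi_k)|=2F(\psi_{A^+})-F(\psi_A)\le 2F(\psi_E)-F(\psi_A)\le3D\|\psi_B\|.
$$
For complex $X$, this argument applied to $\operatorname{Re}F$ and $\operatorname{Im}F$ gives the bound $6D\|\psi_B\|$. Insert the bound in the first inequality of (2.3), and use $t\|\psi_B\|\le L\|g\|$, which follows from (2.4). $\square$

### 3.3. The order $KD$ cannot be lowered for real spaces

Fix $a,b\ge1$ and give the real space $\ell_1$ the equivalent norm
$$
\|x\|:=\max\Big\{\sup_k|x_k|,\ \ \sum_{k\text{ odd}}|x_k|,\ \ \frac1b\Big|\sum_{k\text{ even}}x_k\Big|,\ \ \frac1{ab}\sum_{k\text{ even}}|x_k|\Big\}.
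$$
The unit vectors $\psi_k$ form a normalized basis. A change of signs affects only the third term, which never exceeds $a$ times the fourth. Hence $K\le a$. If $\Lambda$ consists of $i$ odd and $j$ even indices, then
$$
\frac{i+j}{b+1}\le\max\{i,\,j/b\}\le\|\psi_\Lambda\|\le i+j,
$$
so the basis is democratic with constant $b+1$.

Let $m\ge ab$ be even and let $P$ consist of $m$ odd indices. Let $y$ be a signed sum of $m$ distinct unit vectors with even indices, half of the signs being negative. Then $\|\psi_P\|=m$ and $\|y\|=m/(ab)$. For $N>1$, the only greedy set of $\psi_P+Ny$ of cardinality $m$ is the support of $y$, so (1.1) forces $m\le GNm/(ab)$. Letting $N\to1$, we see that every greedy constant of this basis is at least $ab$.

## References

Where an arXiv number is given, the numbering of statements refers to that version.

[AAB] F. Albiac, J. L. Ansorena and P. M. Berná, New parameters and Lebesgue-type estimates in greedy approximation, *Forum Math. Sigma* **10** (2022), e113; arXiv:2104.10912.

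[AAT] F. Albiac, J. L. Ansorena and V. Temlyakov, Twenty-five years of greedy bases, arXiv:2405.20939.

[AW] F. Albiac and P. Wojtaszczyk, Characterization of 1-greedy bases, *J. Approx. Theory* **138** (2006), 65–86.

[BB] P. M. Berná and Ó. Blasco, Characterization of greedy bases in Banach spaces, arXiv:1604.07260.

[BBG] P. M. Berná, Ó. Blasco and G. Garrigós, Lebesgue inequalities for the greedy algorithm in general bases, *Rev. Mat. Complut.* **30** (2017), 369–392; arXiv:1606.06721.

[DKK] S. J. Dilworth, N. J. Kalton and D. Kutzarova, On the existence of almost greedy bases in Banach spaces, *Studia Math.* **159** (2003), 67–101.

[DKOSZ] S. J. Dilworth, D. Kutzarova, E. Odell, Th. Schlumprecht and A. Zsák, Renorming spaces with greedy bases, *J. Approx. Theory* **188** (2014), 39–56; arXiv:1403.3777.

[KT] S. V. Konyagin and V. N. Temlyakov, A remark on greedy approximation in Banach spaces, *East J. Approx.* **5** (1999), 365–379.

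[LT] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer-Verlag, Berlin, 1977.

[T] V. N. Temlyakov, The best $m$-term approximation and greedy algorithms, *Adv. Comput. Math.* **8** (1998), 249–265.
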